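\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tH}{\widetilde{\mathcal{H}}}
\newcommand{\tM}{\widetilde{\mathcal{M}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\bar{F}}
\newcommand{\pair}[1]{\langle #1\rangle}

\title{Echo Chambers and Equilibrium Spectra in Hotelling Games with Random Tolerance Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Hotelling game with random tolerance intervals, $n$ players choose locations on a segment of uniformly distributed clients. Each client has a left and a right range of tolerance, and goes to the closest player within range, if there is one. Cohen and Peleg studied a \emph{symmetric} game, in which the two ranges are equal, and an \emph{asymmetric} game, motivated by echo chambers, in which they are independent.

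We ask which numbers of players a given population of clients can sustain in equilibrium, and whether echo chambers can take any of these numbers away. The \emph{spectrum} of a population is the set of $n\ge3$ for which a pure Nash equilibrium exists. For range densities that are continuously differentiable and positive on $[0,1]$, we show that the symmetric spectrum is always contained in the asymmetric one. This was known only under an additional hypothesis. Moreover, no element of the symmetric spectrum is lost when the ranges are cut short by random caps, provided the caps are independent of the ranges and favor neither direction. In contrast, for every Gaussian correlation strictly between $0$ and $1$ there is a density for which an element is lost.

We also determine which sets are spectra: in each of the two games, they are exactly the finite subsets of $\{3,4,\dots\}$. If the median range is $m$, then every element is smaller than $3/(2m)-2$, and this bound is tight. If the hazard rate is nondecreasing, then both spectra are initial segments of $\{3,4,\dots\}$.
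\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In Hotelling's model of spatial competition~\cite{hotelling}, vendors or political candidates pick points on a line, and every client supports the nearest one. With uniformly distributed clients, a pure Nash equilibrium exists for every number of players except three~\cite{eaton}. Cohen and Peleg~\cite{CP} modified the model by giving each client a random tolerance interval. A client still prefers closer players, but she ignores those outside her interval, and she abstains if none is left. They showed that with three or more players the only candidate for an equilibrium is one evenly spaced \emph{canonical profile}. Whether that profile is stable depends on both the distribution of tolerances and the number of players.

A distinctive feature of their model is that a client may tolerate more on one side than on the other. The motivation comes from echo chambers, to which they attribute two effects: a voter's interval becomes shorter, and it becomes lopsided. Accordingly, they consider a symmetric game, with equal left and right ranges, and an asymmetric game, with independent ones.

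In this paper we fix the clients and consider the set of all numbers of players for which an equilibrium exists. We call this set the \emph{spectrum} of the population. In political terms, it lists the sizes of the party systems that an electorate can keep stable. Our question is:
\begin{quote}
\emph{What can the spectrum be, and can an echo chamber remove a number from it?}
\end{quote}

There is no evident monotonicity to appeal to. The canonical profile fails when a player from the middle prefers to outflank one of the two extreme players. Changing the tolerances affects both the utility he gives up and the utility he gets, and it also moves the profile. Removing a player is just as ambiguous, since it leaves more room in the middle but also more room on the flanks.

\subsection{Contributions}

Throughout, the density $f$ of a range is continuously differentiable and positive on $[0,1]$, as in the general results of~\cite{CP}. Write $\cE^S(f)$ and $\cE^A(f)$ for the spectra of the symmetric and asymmetric games.

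Our main result (Theorem~\ref{thm:main}) is that neither effect of an echo chamber, nor both together, can remove a number from the symmetric spectrum. First,
\[
\cE^S(f)\subseteq\cE^A(f)\qquad\text{for every such }f .
\]
Second, the inclusion persists if the two ranges of each client are then truncated by random \emph{caps}. The caps must be independent of the ranges and exchangeable, so that the population as a whole favors neither direction. Otherwise their joint distribution is arbitrary. The theorem also covers dependent ranges that satisfy a tail condition, such as negatively correlated Gaussian couplings.

Two examples mark the limits of this result. For ranges coupled by a Gaussian copula with correlation $\tau$, the inclusion holds for all $f$ if and only if $\tau\le0$ or $\tau=1$ (Proposition~\ref{prp:gauss}). Thus an equilibrium may exist under both zero and perfect correlation, and fail to exist in between. Also, caps can remove a number from the \emph{asymmetric} spectrum (Proposition~\ref{prp:fragile}).

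We then characterize the possible spectra. In each of the two games, they are exactly the finite subsets of $\{3,4,\dots\}$ (Theorem~\ref{thm:universal}). For instance, some population sustains $n\ge3$ players precisely when $n$ is a prime below $1000$. The median range $m$ controls the largest element: an equilibrium with $n\ge3$ players requires $n<3/(2m)-2$, and for each $m$ a single density attains all such $n$ (Theorem~\ref{thm:median}). Finally, gaps cannot occur if the hazard rate is nondecreasing. In that case both spectra are initial segments of $\{3,4,\dots\}$, and they contain every $n$ with $3\le n\le 1/(2m)-1$ (Theorem~\ref{thm:hazard}).

\subsection{Related Work}

The closest work is that of Cohen and Peleg~\cite{CP}, from which we take the model, the utility functions $\cH$ and $\cM$, and the reduction to canonical profiles. Section~\ref{sec:cert} recasts their reduction in a form that allows different populations to be compared. Their Theorem~5.6 derives an equilibrium of the asymmetric game from one of the symmetric game, assuming that the difference between the functions $\cM$ of the two games is nondecreasing. They point out that this assumption can fail even for exponential ranges. Our Theorem~\ref{thm:main} removes it. They also analyze uniform, linear, Pareto and exponential ranges individually, and find a threshold in the number of players in the exponential case. The asymmetric exponential game is equivalent to their game with Poisson line faults~\cite{CPfaults}. Theorem~\ref{thm:hazard} extends the threshold behavior to all nondecreasing hazard rates, and Theorem~\ref{thm:universal} shows that it fails in general.

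Existence as a function of the number of players has been studied for clients with unlimited tolerance by Eaton and Lipsey~\cite{eaton} on the segment, and by Fournier and Scarsini~\cite{FS} on networks. With uniform clients, equilibria exist there for all large $n$, whereas the spectra $\cE^S(f)$ and $\cE^A(f)$ are finite. Feldman et al.~\cite{feldman}, Shen and Wang~\cite{shen}, and Ben-Porat and Tennenholtz~\cite{benporat} consider limited attraction when a client chooses at random among all acceptable players. Under that rule equilibria exist for every $n$, so our question does not arise.

Fournier, Van der Straeten and Weibull~\cite{FVW} study two firms whose clients share a fixed maximal travel distance. Wolf and Meir~\cite{WM} study two candidates facing random voting costs, and compare equilibrium polarization across cost distributions using the reverse hazard rate order. Our comparisons concern existence with three or more players. The tail condition we use is a variant of the tail monotonicity of Esary and Proschan~\cite{EP}. For the hazard rate order see~\cite{SS}, and for generalized hazard rates see~\cite{lariviere}.

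\section{Model}

A unit mass of clients is spread uniformly over $[0,1]$, and each of $n$ players selects a point of $[0,1]$. A client at $v$ has nonnegative ranges $(B^L,B^R)$, whose joint distribution $\cP$ does not depend on $v$. She goes to the closest occupied point of $[v-B^L,v+B^R]$, and abstains if this interval contains no player. Players at the same point share its clients equally. The utility of a player is his expected mass of clients. All equilibria in this paper are pure Nash equilibria.

We call $\cP$ a \emph{population} if it is \emph{exchangeable}, meaning that $(B^L,B^R)$ and $(B^R,B^L)$ have the same distribution. Its \emph{spectrum} is
\[
\cE(\cP)=\{\,n\ge3 : \text{the $n$-player game has an equilibrium}\,\}.
\]
Let $W=B^L+B^R$ be the width of a client's interval. A population is \emph{regular} if the distribution functions of $B^L$ and of $W$ vanish at $0$ and are continuous and strictly increasing on $[0,1]$.

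A probability density $f$ on $[0,\infty)$ is \emph{admissible} if it is continuously differentiable and positive on $[0,1]$. We write $F$ for its distribution function, $\Fb=1-F$, and $m=\min\{x:F(x)\ge1/2\}$ for its median. In the \emph{symmetric} population $B^L=B^R$ has density $f$. In the \emph{asymmetric} population $B^L$ and $B^R$ are independent with density $f$. Both populations are regular, and their spectra are denoted $\cE^S(f)$ and $\cE^A(f)$. We leave out $n=2$ because both games always have an equilibrium in that case~\cite{CP}.

The occupied points cut $[0,1]$ into \emph{regions}. The two outer regions are \emph{hinterlands}, and the others are \emph{internal}. The leftmost and rightmost players are \emph{peripheral}, and the others are \emph{internal}.

\section{Certificates and Obstructions}\label{sec:cert}

This section reduces membership in the spectrum to two inequalities. The underlying analysis is that of~\cite[Section~3]{CP}. We give the proofs because we need arbitrary dependence between the ranges and, in one direction, distributions with atoms.

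\subsection{Calculating Utilities}

A client can only go to an endpoint of her own region. Let $\cH(z)$ be the mass that an occupied point collects from an adjacent hinterland of length $z$, and let $\cM(z)$ be the mass it collects from an adjacent internal region of length $z$. By exchangeability the side does not matter, and
\begin{equation}\label{eq:HM}
\cH(z)=\int_0^z\Pr[B^L>x]\,dx,\qquad
\cM(z)=\cH(z/2)+\int_{z/2}^z\Pr[B^L>x,\ B^R\le z-x]\,dx .
\end{equation}
The supremum of the utilities available to a player entering a hinterland of length $z$ is
\[
\Theta(z)=\max\{\cH(t)+\cM(y): t,y\ge0,\ t+y=z\}.
\]
Primes denote right derivatives.

\begin{lemma}\label{lem:basic}
The following hold for every population and all $z,s\ge0$.
\begin{enumerate}[label=(\alph*)]
\item $\cH(z)=\E\min(z,B^L)$ and $2\cM(z)=\E\min(z,W)$. Hence $\cH$ and $\cM$ are concave and nondecreasing, with $\cH'(z)=\Pr[B^L>z]$ and $2\cM'(z)=\Pr[W>z]$.
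\item $\cH(z/2)\le\cM(z)\le\cH(z)$ and $\cM'(z)\le\cH'(z/2)$.
\item $\Theta(z)\le2\cM(z)$. The inequality is strict if the population is regular and $0<z\le1$.
\item $s\,\cH'(z+s)\le\Theta(z+s)-\Theta(z)\le s\max\{1/2,\cH'(z)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a)} The first formula restates Eq.~\eqref{eq:HM}. In an internal region, identified with $[0,z]$, a client with ranges $(\ell,r)$ is served exactly when she lies in $[0,\ell]\cup[z-r,z]$. This set meets the region in length $\min(z,\ell+r)$, and the two endpoints receive equal expected shares.

\textbf{(b)} The quantity $\min(z,\ell+r)$ lies between $\min(z/2,\ell)+\min(z/2,r)$ and $\min(z,\ell)+\min(z,r)$. Also, $W>z$ requires one of the ranges to exceed $z/2$.

\textbf{(c)} For $t+y=z$ we have $\cH(t)+\cM(y)\le\cH(t)+\cH(y)\le2\cH(z/2)\le2\cM(z)$. In the regular case the middle inequality is strict unless $t=y$. If $t=y$, then $\cH(t)\le\cM(z)$ and $\cM(y)<\cM(z)$.

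\textbf{(d)} For the lower bound, add $s$ to the maximizing $t$ in $\Theta(z)$. For the upper bound, let $t+y=z+s$. If $t\le z$, then $\cH(t)+\cM(y)\le\cH(t)+\cM(y-s)+s/2$. Otherwise $\cH(t)+\cM(y)\le\cH(z)+(t-z)\cH'(z)+y/2$, where $\cH(z)\le\Theta(z)$ and $(t-z)+y=s$.
\end{proof}

Part~(a) has the following consequence, which lets us build examples from discrete distributions.

\begin{observation}\label{obs:limit}
If a sequence of populations converges weakly, then $\cH$, $\cM$ and $\Theta$ converge uniformly on $[0,1]$. Moreover, $\cH'(z)$ converges unless $z$ is an atom of the limiting $B^L$, and $\cM'(z)$ converges unless $z$ is an atom of the limiting $W$.
\end{observation}

\subsection{Nash Equilibria}

An \emph{$n$-pair} is a pair $\pair{a,b}$ of nonnegative numbers with $2a+(n-1)b=1$. It describes a profile of $n$ players with hinterlands of length $a$ and internal regions of length $b$. A pair with $0<b\le a<1/2$ is \emph{good} for a population if
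\begin{align}
\cH'(a)&\le\cM'(b), \tag{C1}\label{C1}\\
\Theta(a)&\le2\cM(b). \tag{C2}\label{C2}
\end{align}
A good $n$-pair is a \emph{certificate} for $n$. Informally, \eqref{C1} says that a peripheral player does not wish to move inward, and \eqref{C2} says that an internal player does not wish to enter a hinterland. The profile of a certificate need not itself be an equilibrium. By Lemma~\ref{lem:basic}(c), condition~\eqref{C2} is automatic when $a=b$.

\begin{lemma}\label{lem:cert}
Let $n\ge3$. If $\cP$ has a certificate for $n$, then $n\in\cE(\cP)$. If $\cP$ is regular, the converse holds as well.
\end{lemma}

\begin{proof}
Let $\pair{a,b}$ be a certificate. The function
\[
\phi(x)=2\cH(x)+(n-1)\,\cM\Big(\frac{1-2x}{n-1}\Big)
\]
is concave on $[0,1/2]$, and $\phi'(a)\le2\cH'(a)-2\cM'(b)\le0$. So it has a maximizer $a_0\le a$. Let $\pair{a_0,b_0}$ be the corresponding $n$-pair. Then $b_0\ge b>0$, and $\Theta(a_0)\le2\cM(b_0)$ by~\eqref{C2}. At $t=a_0$, the one-sided derivatives of the concave function $\cH(t)+\cM(a_0+b_0-t)$ are half those of $\phi$, so $a_0$ maximizes this function too. Thus, in the profile of $\pair{a_0,b_0}$, a peripheral player earns $\Theta(a_0+b_0)$ and an internal player earns $2\cM(b_0)$.

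Remove one player and consider where he could return. A hinterland of length $z$ offers him at most $\Theta(z)$, and an internal region of length $z$ offers at most $2\cM(z/2)$. Joining another player yields the average of what that player collects from his two regions, and each of these two amounts obeys the same bound. An internal player faces hinterlands of length $a_0$ and internal regions of length at most $2b_0$, so he cannot gain. A peripheral player faces hinterlands of length at most $a_0+b_0$ and internal regions of length $b_0$. Since $2\cM(b_0/2)\le\cH(b_0/2)+\cM(b_0/2)\le\Theta(a_0+b_0)$, he cannot gain either.

Conversely, consider an equilibrium of a regular population. Suppose $k\ge2$ players share a point that collects $A_1$ from the left and $A_2$ from the right. By a small step, one of them can earn arbitrarily close to $\max(A_1,A_2)>0$. This forces $k=2$ and $A_1=A_2$. As $n\ge3$, the point borders an internal region, say of length $z$, and each of the two players earns $\cM(z)$. The midpoint of that region offers $2\cM(z/2)>\cM(z)$, a contradiction.

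So the locations are distinct. By strict concavity, each internal player is midway between his neighbors, and all internal regions have one length $b$. Since $\cH'(0)=1>\cM'(b)$, both hinterlands have positive length, and each length $a$ satisfies the first-order condition $\cH'(a)=\cM'(b)$. Hence the two lengths are equal. An internal player does not gain by entering a hinterland, so~\eqref{C2} holds. If $a\ge b$, we have a certificate. Otherwise $a<e<b$ for $e=1/(n+1)$. Then $\cH'(e)\le\cH'(a)=\cM'(b)\le\cM'(e)$, and $\pair{e,e}$ is a certificate.
\end{proof}

An \emph{obstruction} for $n$ is an $n$-pair $\pair{a,b}$ with
\[
\cH'(a)>\cM'(b)\qquad\text{and}\qquad\Theta(a)\ge2\cM(b).
\]

\begin{lemma}\label{lem:critical}
Let $\cP$ be regular and $n\ge3$.
\begin{enumerate}[label=(\alph*)]
\item There is a unique $n$-pair $\pair{c_n,d_n}$, called the \emph{critical pair}, with $\Theta(c_n)=2\cM(d_n)$. It satisfies $0<d_n<c_n<1/2$ and $c_{n+1}<c_n$.
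\item $n\in\cE(\cP)$ if and only if $\cH'(c_n)\le\cM'(d_n)$.
\item If there is an obstruction for $n$, then $n\notin\cE(\cP)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a)} By Lemma~\ref{lem:basic}, $\Theta$ and $\cM$ are continuous and strictly increasing on $[0,1)$. Along the $n$-pairs, $\Theta(a)-2\cM(b)$ therefore increases strictly with $a$. It is negative when $a=b$ and positive when $b=0$, so it has a unique zero, which lies in between. If $c_{n+1}\ge c_n$, then also $d_{n+1}\ge d_n$, and $2c_{n+1}+nd_{n+1}>1$, which is impossible.

\textbf{(b)} If the inequality holds, the critical pair is a certificate. Conversely, a certificate $\pair{a,b}$ has $a\le c_n$ and $b\ge d_n$, so $\cH'(c_n)\le\cH'(a)\le\cM'(b)\le\cM'(d_n)$.

\textbf{(c)} An obstruction has $a\ge c_n$ and $b\le d_n$, so $\cH'(c_n)>\cM'(d_n)$.
\end{proof}

\section{Echo Chambers}\label{sec:echo}

We now start from the symmetric population with density $f$ and change it in two ways. The common range is replaced by two ranges $X$ and $Y$, each still of density $f$. These are then truncated by caps $C^L$ and $C^R$, which represent the limits of the views that a client gets to hear.

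\subsection{General Properties}

We require the following \emph{tail condition} on $(X,Y)$.
\begin{description}
\item[(T)] For every $s\in[0,1)$, the probability $\Pr[Y\le s\mid X>x]$ is nondecreasing in $x\in[s,1)$.
\end{description}
In words, once one range is known to exceed a threshold, learning that it is longer still does not make the other range more likely to exceed that threshold. The condition holds for independent ranges, where the probability is $F(s)$. It also holds for equal ranges, where the probability is $0$.

\begin{theorem}\label{thm:main}
Let $f$ be admissible, and let $(X,Y)$ be an exchangeable pair with marginal density $f$ that satisfies (T). Let $(C^L,C^R)$ be an exchangeable pair with values in $[0,\infty]^2$, independent of $(X,Y)$. Let $\widetilde\cP$ be the population with ranges
\[
B^L=\min(X,C^L),\qquad B^R=\min(Y,C^R).
\]
Then every pair that is good for the symmetric population with density $f$ is good for $\widetilde\cP$. Consequently, $\cE^S(f)\subseteq\cE(\widetilde\cP)$.
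\end{theorem}

For the rest of this subsection, $\cH(z)=\int_0^z\Fb$ refers to the symmetric population, for which $\cM(z)=\cH(z/2)$. The functions $\tH$ and $\tM$ refer to $\widetilde\cP$. Fix a pair $\pair{a,b}$ that is good for the symmetric population. This means that $0<b\le a<1/2$ and
\begin{align}
2\Fb(a)&\le\Fb(b/2),\label{eq:S1}\\
\cH(t)+\cH(y/2)&\le2\cH(b/2)\qquad\text{whenever $t,y\ge0$ and $t+y=a$.}\label{eq:S2}
\end{align}
Taking $t=a/3$ in Eq.~\eqref{eq:S2} gives $\cH(a/3)\le\cH(b/2)$, and therefore
\begin{equation}\label{eq:threehalves}
a\le 3b/2 .
\end{equation}

The width $X+Y$ may be less likely to exceed a given length than the symmetric width $2X$ is. The first lemma limits the loss.

\begin{lemma}\label{lem:width}
Let $0<z<1$ and $\gamma=\Pr[Y\le z/2\mid X>z/2]$. Then
\[
\Pr[X+Y>z]\ \ge\ (1-\gamma)\,\Fb(z/2)+\gamma\cdot2\Fb(z).
\]
\end{lemma}

\begin{proof}
The events $\{X>z/2,\,Y>z/2\}$, $\{X>z,\,Y\le z/2\}$ and $\{Y>z,\,X\le z/2\}$ are disjoint, and each implies $X+Y>z$. The first has probability $(1-\gamma)\Fb(z/2)$. The second has probability at least $\gamma\Fb(z)$ by (T), and so does the third by exchangeability.
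\end{proof}

\begin{lemma}\label{lem:C1}
$\tH'(a)\le\tM'(b)$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:S1} and $b\le a$, both $\Fb(b/2)$ and $2\Fb(b)$ are at least $2\Fb(a)$. So Lemma~\ref{lem:width} gives $\Pr[X+Y>b]\ge2\Fb(a)$.

Condition on the caps, and let $j$ be the number of caps that exceed $a$. Then $\Pr[B^L>a]+\Pr[B^R>a]=j\Fb(a)$. We claim that $\Pr[W>b]\ge j\Fb(a)$. For $j=0$ there is nothing to prove. For $j=1$, one of the ranges alone exceeds $a\ge b$ with probability $\Fb(a)$. For $j=2$, both caps exceed $b$, so $W>b$ is equivalent to $X+Y>b$. Averaging over the caps gives $2\tM'(b)\ge2\tH'(a)$.
\end{proof}

It remains to rule out a move into a hinterland. The plan is to reduce this to the case where the range facing the competitor has a fixed value $r$. The next lemma handles that case.

\begin{lemma}\label{lem:pointwise}
Let $c\in[0,\infty]$ and $h(z)=\cH(\min(z,c))$. Let $t+y=a$ with $0\le y\le b$. For $r\ge0$, put
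\[
u_r=\min\{b/2,\ \max(y/2,\,y-r)\},\qquad w_r=\max(b/2,\,b-r).
\]
Then $h(t)+h(u_r)\le h(b/2)+h(w_r)$.
\end{lemma}

\begin{proof}
Suppose $r\ge y/2$, so that $u_r=y/2$. We have $h(t)+h(y/2)\le2h(b/2)$. Indeed, this follows from Eq.~\eqref{eq:S2} if $c\ge b/2$, and otherwise $h(b/2)$ is the maximum of $h$. The claim follows since $w_r\ge b/2$.

Suppose $r<y/2$. Then $u_r\le y-r$, and Eq.~\eqref{eq:threehalves} gives $t+u_r\le a-r\le b/2+w_r$. Let $\delta=b/2-u_r\ge0$, so that $t\le w_r+\delta$. As $h$ is nondecreasing and concave, and $u_r\le w_r$,
\[
h(t)-h(w_r)\le h(w_r+\delta)-h(w_r)\le h(u_r+\delta)-h(u_r)=h(b/2)-h(u_r).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:C2}
If $t,y\ge0$ and $t+y=a$, then $\tH(t)+\tM(y)\le2\tM(b)$.
\end{lemma}

\begin{proof}
First let $y>b$, and put $\sigma=\tH'(b/2)$. By Lemma~\ref{lem:basic}(b), $\tM'(b)\le\sigma$ and $\tH(b/2)\le\tM(b)$. Concavity and Eq.~\eqref{eq:threehalves} yield
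\[
\tH(t)+\tM(y)\le\tH(b/2)+\sigma(t-b/2)+\tM(b)+\sigma(y-b)\le2\tM(b).
\]

Now let $y\le b$. Fix values $c^L,c^R$ of the caps, and define
\begin{gather*}
h(z)=\cH(\min(z,c^L)),\qquad Q(s\mid x)=\Pr[\min(Y,c^R)\le s\mid X>x],\\
\mu(z)=h(z/2)+\int_{z/2}^zQ(z-x\mid x)\,h'(x)\,dx .
\end{gather*}
By Eq.~\eqref{eq:HM} and the independence of the caps from $(X,Y)$, the functions $\tH$ and $\tM$ are the averages of $h$ and $\mu$ over the caps. So it suffices to show that $h(t)+\mu(y)\le2\mu(b)$.

The function $Q(s\mid x)$ is nondecreasing in $s$. It is also nondecreasing in $x\in[s,1)$, since it equals $1$ if $s\ge c^R$ and equals the probability in (T) otherwise. Let $R$ be a random variable with distribution function $Q(\,\cdot\mid b/2)$.

For $x\in[b/2,b]$ we have $b-x\le b/2\le x$, and hence $Q(b-x\mid x)\ge\Pr[R\le b-x]$. Therefore
\begin{equation}\label{eq:mub}
\mu(b)\ \ge\ h(b/2)+\int_{b/2}^b\Pr[x\le b-R]\,h'(x)\,dx\ =\ \E\,h(w_R).
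\end{equation}
To bound $\mu(y)$, split its integral at $x=b/2$. For $x\in[y/2,y]$ with $x\le b/2$ we have $y-x\le x\le b/2$, and hence $Q(y-x\mid x)\le\Pr[R\le y-x]$. This part of the integral is at most $\E\,h(u_R)-h(y/2)$. For $x>b/2$ we use $Q(y-x\mid x)\le Q(b-x\mid x)$, so this part is at most $\mu(b)-h(b/2)$. Combining these bounds with Lemma~\ref{lem:pointwise} and then Eq.~\eqref{eq:mub}, we obtain
\[
h(t)+\mu(y)\ \le\ \E\big[h(t)+h(u_R)-h(b/2)\big]+\mu(b)\ \le\ \E\,h(w_R)+\mu(b)\ \le\ 2\mu(b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:C1} and~\ref{lem:C2} are conditions~\eqref{C1} and~\eqref{C2} for $\widetilde\cP$. If $n\in\cE^S(f)$, then by Lemma~\ref{lem:cert} the symmetric population has a certificate for $n$. The same pair is a certificate for $\widetilde\cP$, and so $n\in\cE(\widetilde\cP)$.
\end{proof}

Recall that the \emph{hazard rate} of $f$ is $f/\Fb$.

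\begin{corollary}\label{cor:inclusion}
Let $f$ and $g$ be admissible.
\begin{enumerate}[label=(\alph*)]
\item $\cE^S(f)\subseteq\cE^A(f)$.
\item If the hazard rate of $g$ is at least that of $f$ throughout $[0,1)$, then $\cE^S(f)\subseteq\cE^S(g)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $X$ and $Y$ independent and both caps infinite. For (b), let $\Fb_g$ be the survival function of $g$. The ratio $\Fb_g/\Fb$ is nonincreasing on $[0,1)$, so there is a random variable $C$ with $\Pr[C>x]=\Fb_g(x)/\Fb(x)$ on that interval. Take $X=Y$ and $C^L=C^R=C$.
\end{proof}

\noindent\emph{Remark.} Some restriction on the bias of the caps is needed. If $C^L=\infty$ and $C^R=0$, then clients only go left. An isolated player who is not at $0$ gains by stepping left. A player who shares his location gains by stepping right, or by stepping left if he is at $1$. So there is no equilibrium for any $n\ge2$.

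\subsection{Example 1: Gaussian Couplings}

Since Theorem~\ref{thm:main} covers both equal and independent ranges, one might expect it to cover every intermediate correlation. It does not. Let $(Z_1,Z_2)$ be jointly normal with standard marginals and correlation $\tau\in[-1,1]$. Let $U_i=\Phi(Z_i)$, where $\Phi$ is the standard normal distribution function. Denote by $\cE^\tau(f)$ the spectrum of the population $B^L=F^{-1}(U_1)$, $B^R=F^{-1}(U_2)$. Thus $\cE^1=\cE^S$ and $\cE^0=\cE^A$.

\begin{proposition}\label{prp:gauss}
If $\tau\le0$ or $\tau=1$, then $\cE^S(f)\subseteq\cE^\tau(f)$ for every admissible $f$. If $0<\tau<1$, then for every $n\ge3$ there is an admissible $f$ such that $n$ belongs to $\cE^S(f)$ and $\cE^A(f)$ but not to $\cE^\tau(f)$.
\end{proposition}

\begin{proof}
The case $\tau=1$ is trivial. For $\tau\le0$, the probability $\Pr[B^R\le s\mid Z_1]$ is nondecreasing in $Z_1$. This implies (T), so Theorem~\ref{thm:main} applies.

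Let $0<\tau<1$. Put $I=(2/3,1]$, $J=(1/3,2/3]$ and $\kappa=\Pr[U_1,U_2\in I]-\Pr[U_1,U_2\in J]$. By exchangeability,
\[
\kappa=\Pr[U_1\in I,\ U_2>1/3]-\Pr[U_1\in J,\ U_2>1/3].
\]
This is positive, because $\Pr[U_2>1/3\mid U_1]$ increases strictly with $U_1$. Let $\varepsilon=\kappa/4$, $e=1/(n+1)$ and $b=1/(n+3)$, and pick $z\in(e/2,b)$. Then $0<b-z<e/2<z<e$, so we may choose an admissible $f$ with
\[
F(b-z)=\tfrac13-\varepsilon,\qquad F(e/2)=\tfrac13,\qquad F(z)=\tfrac23,\qquad F(1)=\tfrac23+\varepsilon .
\]
Since $2\Fb(e)<2/3=\Fb(e/2)$, the pair $\pair{e,e}$ is a certificate for $n$ in the symmetric game. Hence $n\in\cE^S(f)\subseteq\cE^A(f)$.

The Gaussian population is regular, since its ranges have a joint density that is positive on $(0,1)^2$. We show that the $n$-pair $\pair{2b,b}$ is an obstruction for it. First, $\Theta(2b)\ge\cH(b)+\cM(b)\ge2\cM(b)$. Second, if $W>b$, then either some range exceeds $z$, or both lie in $(b-z,z]$. Thus
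\[
2\cM'(b)\le\Big(\tfrac23-\Pr[U_1,U_2\in I]\Big)+\Big(\Pr[U_1,U_2\in J]+2\varepsilon\Big)=\tfrac23-2\varepsilon<2\cH'(2b).
\]
By Lemma~\ref{lem:critical}(c), $n\notin\cE^\tau(f)$.
\end{proof}

\subsection{Example 2: Capping Independent Ranges}

In Theorem~\ref{thm:main} it matters that the \emph{symmetric} game has an equilibrium. An equilibrium of the asymmetric game gives no such protection against caps.

\begin{proposition}\label{prp:fragile}
For every $n\ge3$ there are an admissible $f$ with $n\in\cE^A(f)$ and a random cap $C$ with the following property. If $X$ and $Y$ have density $f$, and $X,Y,C$ are independent, then the $n$-player game with ranges $\min(X,C)$ and $\min(Y,C)$ has no equilibrium.
\end{proposition}

\begin{proof}
Measure lengths and utilities in units of $1/(9n+21)$. Then $p_\eta=\pair{15-\eta,\ 9+2\eta/(n-1)}$ is an $n$-pair for small $\eta\ge0$. Let $\delta=1/100$. We start with discrete distributions: $X$ and $Y$ are uniform on $\{0,4,15-2\delta\}$, and $C$ equals $7$ with probability $1/5$ and $15$ otherwise.

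Without the cap, for $z\le15-2\delta$,
\[
\cH(z)=\frac{\min(z,4)+z}{3},\qquad 2\cM(z)=\frac{2\min(z,4)+\min(z,8)+5z}{9},
\]
and these expressions are upper bounds for larger $z$. So $\cH(z)\le4/3+z/3$ and $\cM(z)\le4/9+z/3$ for all $z$. At $\pair{a,b}=p_\delta$ we get
\[
\Theta(a)\le\frac{16}9+\frac a3<\frac{61}9=2\cM(9)\le2\cM(b),\qquad \cH'(a)=0<\frac5{18}=\cM'(b).
\]
Thus $p_\delta$ is a certificate, with strict inequalities.

For the capped population, consider the difference $\cH(7)+\cM(8)-2\cM(9)$. Given $C=15$, it equals $11/3+28/9-61/9=0$. Given $C=7$, the ranges are independent and uniform on $\{0,4,7\}$, and it equals $11/3+3-19/3=1/3$. Overall it equals $1/15$. Since $\cH$ and $2\cM$ have slopes at most $1$, at $\pair{a,b}=p_{3\delta}$ we get
\[
\Theta(a)-2\cM(b)\ge\frac1{15}-6\delta>0,\qquad
\cH'(a)=\frac45\cdot\frac13>\frac12\Big(\frac45\cdot\frac59+\frac15\cdot\frac39\Big)=\cM'(b).
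\]
Thus $p_{3\delta}$ is an obstruction, again with strict inequalities.

Finally, approximate the distributions of $X$ and $C$ weakly by admissible densities. None of the four derivatives above is evaluated at an atom, so by Observation~\ref{obs:limit} all four strict inequalities persist. The capped population is now regular. Indeed, $\min(X,C)$ has a positive density on $(0,1)$, while $W$ always equals one of the atomless variables $X+Y$, $X+C$, $Y+C$, $2C$ and gives positive probability to every open subinterval of $[0,1]$. Lemmas~\ref{lem:cert} and~\ref{lem:critical}(c) complete the proof.
\end{proof}

\section{The Possible Spectra}\label{sec:spectra}

We return to the symmetric and asymmetric games. In both, $\cH(z)=\int_0^z\Fb$. In the symmetric game $\cM(z)=\cH(z/2)$. In the asymmetric game, a client at position $x$ of an internal region $[0,z]$ abstains with probability $F(x)F(z-x)$, so
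\begin{equation}\label{eq:MA}
2\cM(z)=\int_0^z\big(1-F(x)F(z-x)\big)\,dx .
\end{equation}
These formulas and Lemma~\ref{lem:basic}(a) give the following.

\begin{observation}\label{obs:local}
In either game, the values of $\cH,\cM,\Theta,\cH'$ and $\cM'$ on $[0,z]$ depend only on the values of $F$ on $[0,z]$. Raising $F$ on $[0,z]$ cannot increase $\Theta(z)$.
\end{observation}

\subsection{The Largest Number of Players}

\begin{theorem}\label{thm:median}
For $m>0$, let $K(m)$ be the set of integers $n$ with $3\le n<\frac{3}{2m}-2$.
\begin{enumerate}[label=(\alph*)]
\item Every admissible $f$ with median $m$ satisfies $\cE^S(f)\subseteq\cE^A(f)\subseteq K(m)$.
\item For every $m>0$, some admissible $f$ with median $m$ satisfies $\cE^S(f)=\cE^A(f)=K(m)$.
\end{enumerate}
In particular, both spectra are finite, and both are empty if $m\ge3/10$.
\end{theorem}

\begin{proof}
\textbf{(a)} Let $n\in\cE^A(f)$, and let $\pair{a,b}$ be a certificate. By~\eqref{C1}, $\Fb(a)\le\frac12\Pr[W>b]<\frac12$, so $a>m$. We claim that $b\ge2m/3$, and for this we may assume $b<m$. Since $\Fb\ge1/2$ on $[0,m]$,
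\[
\cH(b)+\frac{m-b}2\le\cH(m)\le\Theta(a)\le2\cM(b).
\]
On the other hand, Eq.~\eqref{eq:MA} gives
\begin{align*}
2\cM(b)-\cH(b)&=\int_0^bF(x)\big(1-F(b-x)\big)\,dx\\
&=\int_0^{b/2}\frac{1-(1-2F(x))(1-2F(b-x))}{2}\,dx\ \le\ \frac b4,
\end{align*}
where we paired $x$ with $b-x$ and used $F\le1/2$ on $[0,b]$. Hence $m-b\le b/2$, as claimed. It follows that $1=2a+(n-1)b>2m(n+2)/3$, that is, $n\in K(m)$.

\textbf{(b)} By (a), we may assume $m<3/10$, and it is enough to achieve $K(m)\subseteq\cE^S(f)$. Choose admissible densities $f_j$ that converge weakly to the uniform distribution on $\{m/3,m\}$ and satisfy $\Fb_j(x)=\frac12\exp(-j(x-m))$ for $x\ge m$. Each has median $m$. Fix $n\in K(m)$. Any fixed $n$-pair with $a>m$ and $0<b\le a$ satisfies~\eqref{C1} for large $j$, because
\[
\Fb_j(a)/\Fb_j(b/2)\le\exp\big(-j(a-\max(m,b/2))\big)\longrightarrow0 .
\]
If $1/(n+1)>m$, take $a=b=1/(n+1)$, for which~\eqref{C2} is automatic. Otherwise take $a$ slightly larger than $m$. As $(1-2m)/(n-1)>2m/3$, we then have $2m/3<b<m$ and $a-b<m/3$. In the limiting symmetric population, $\cH(t)\le m/6+t/2$ and $\cM(y)\le y/2$, so
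\[
\Theta(a)\le\frac m6+\frac a2<\frac m3+\frac b2=2\cM(b).
\]
By Observation~\ref{obs:limit}, \eqref{C2} holds for large $j$. Since $K(m)$ is finite, one $j$ serves all its elements.
\end{proof}

\subsection{Every Finite Set Occurs}

We next show that finiteness is the only restriction on a spectrum.

\begin{theorem}\label{thm:universal}
For a set $T\subseteq\{3,4,\dots\}$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $T$ is finite.
\item $T=\cE^S(f)$ for some admissible $f$.
\item $T=\cE^A(g)$ for some admissible $g$.
\end{enumerate}
\end{theorem}

The proof uses the fact that the status of $n$ depends only on the distribution on $[0,c_n]$, and these intervals shrink as $n$ grows. We can therefore change the status of $n$ without affecting larger numbers. The following lemma does so while also excluding all smaller numbers.

\begin{lemma}\label{lem:insert}
Let $\cE$ denote either $\cE^S$ or $\cE^A$. If $f$ is admissible, $n\ge3$ and $n\notin\cE(f)$, then there is an admissible $\hat f$ with
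\[
\cE(\hat f)=\{n\}\cup\{k\in\cE(f):k>n\}.
\]
\end{lemma}

\begin{proof}
Let $\pair{c,d}=\pair{c_n,d_n}$ be the critical pair of $f$, and let $v=\cM'(d)>0$. By Lemma~\ref{lem:critical}, $\Fb(c)>v$. Choose $\varepsilon>0$ so small that
\[
c-\varepsilon>\max(c_{n+1},\,d+\varepsilon),\qquad(n-2)\varepsilon\le d/2,\qquad\varepsilon\le vd/16 .
\]
Let $w=\max\{v/2,\ \cM'(d+\varepsilon)\}$. Then $w<v$, because $\cM'$ is strictly decreasing.

On $[0,c]$, let $\hat f$ be $f$ plus a smooth nonnegative bump of mass $\Fb(c)-v$, supported inside $(c-\varepsilon,c)$. Extend $\hat f$ to a positive, continuously differentiable function on $[0,1]$ with $\int_c^1\hat f<v-w$, and place the remaining probability beyond $1$. Hats will mark the quantities associated with $\hat f$. By construction,
\[
\hat\cH'(c)=v\qquad\text{and}\qquad\hat\cH'>w\ \text{ on }[0,1].
\]
By Observation~\ref{obs:local}, $\hat\Theta(c)\le\Theta(c)$, and the functions with and without hats agree on $[0,c-\varepsilon]$. We now determine the status of each $k\ge3$.

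If $k>n$, then $c_k$ and $d_k$ lie in $[0,c-\varepsilon]$. So $\pair{c_k,d_k}$ is still the critical pair, and by Lemma~\ref{lem:critical}(b) the status of $k$ is unchanged.

If $k=n$, then $\pair{c,d}$ is a certificate, since $\hat\cH'(c)=v=\hat\cM'(d)$ and $\hat\Theta(c)\le\Theta(c)=2\hat\cM(d)$.

If $k<n$, let $\pair{a,b}$ be the $k$-pair with $b=d+\varepsilon$. Then
\[
a\ \ge\ \frac{1-(n-2)(d+\varepsilon)}2\ =\ c+\frac{d-(n-2)\varepsilon}2\ \ge\ c+\frac d4 .
\]
We have $\hat\cH'(a)>w\ge\hat\cM'(b)$. Moreover, by Lemma~\ref{lem:basic}(d),
\[
\hat\Theta(a)\ \ge\ \Theta(c-\varepsilon)+\frac{wd}4\ \ge\ \Theta(c)-\varepsilon+\frac{vd}8\ \ge\ 2\cM(d)+\varepsilon\ \ge\ 2\hat\cM(b).
\]
So $\pair{a,b}$ is an obstruction, and $k\notin\cE(\hat f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
By Theorem~\ref{thm:median}, each of (ii) and (iii) implies (i), and the uniform density on $[0,1]$ has an empty spectrum in both games. Given a finite $T$, start from the uniform density and apply Lemma~\ref{lem:insert} to the elements of $T$ in decreasing order.
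\end{proof}

\subsection{Monotone Hazard Rates}

By Theorem~\ref{thm:universal}, the departure of one player can leave the others with no equilibrium. We close by showing that this never happens when the hazard rate is nondecreasing. This class includes the exponential distributions and, more generally, all admissible log-concave densities. By an \emph{initial segment} we mean a set that is empty or of the form $\{3,\dots,N\}$.

\begin{theorem}\label{thm:hazard}
Let $f$ be admissible, with median $m$.
\begin{enumerate}[label=(\alph*)]
\item If $xf(x)/\Fb(x)$ is nondecreasing on $[0,1)$, then $\cE^S(f)$ is an initial segment.
\item If $f(x)/\Fb(x)$ is nondecreasing on $[0,1)$, then both $\cE^S(f)$ and $\cE^A(f)$ are initial segments, and both contain every $n$ with $3\le n\le\frac1{2m}-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The spectra are finite. To show that they are initial segments, we let $3\le k<n$ and turn a certificate $\pair{a,b}$ for $n$ into one for $k$.

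\textbf{(a)} Let $\lambda=1/(2a+(k-1)b)>1$, so that $\pair{\lambda a,\lambda b}$ is a $k$-pair. For $0<x\le a$,
\[
\frac{d}{dx}\ln\frac{\Fb(\lambda x)}{\Fb(x)}=\frac1x\left(\frac{xf(x)}{\Fb(x)}-\frac{\lambda xf(\lambda x)}{\Fb(\lambda x)}\right)\le0 .
\]
Hence there is a cap $C$ with $\Pr[C>x]=\Fb(\lambda x)/\Fb(x)$ on $[0,a]$. Apply Theorem~\ref{thm:main} with $X=Y$ and $C^L=C^R=C$. It shows that $\pair{a,b}$ is good for a symmetric population whose survival function on $[0,a]$ is $\Fb(\lambda x)$. After rescaling lengths by $\lambda$, this says that $\pair{\lambda a,\lambda b}$ is good for the symmetric population with density $f$.

\textbf{(b)} The hypothesis implies that of (a), so $\cE^S(f)$ is an initial segment. Extend $\Fb$ by $1$ to negative arguments. Then $\ln\Fb$ is concave on $(-\infty,1)$. Thus, for $s>0$, the ratio $\Fb(x+s)/\Fb(x)$ is nonincreasing in $x<1-s$. In particular,
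\begin{equation}\label{eq:square}
\Fb(z)\le\Fb(z/2)^2\qquad\text{for }0\le z<1 .
\end{equation}
If $z=1/(n+1)\ge2m$, then $\Fb(z/2)\le1/2$, and Eq.~\eqref{eq:square} gives $2\Fb(z)\le\Fb(z/2)$. So $\pair{z,z}$ is a certificate in the symmetric game. Together with Corollary~\ref{cor:inclusion}, this proves the last assertion.

Now let $\pair{a,b}$ be a certificate for $n$ in the asymmetric game, and choose $s>0$ such that $\pair{a+s,b+s}$ is a $k$-pair. This pair satisfies~\eqref{C1}. Indeed, as $b-B^R\le a$,
\[
\Pr[W>b+s]=\E\,\Fb(b+s-B^R)\ \ge\ \frac{\Fb(a+s)}{\Fb(a)}\,\Pr[W>b]\ \ge\ 2\Fb(a+s).
\]

Suppose first that $\Pr[W>b+s]\ge1/2$. Since $\cH'(a)\le\cM'(b)\le1/2$, Lemma~\ref{lem:basic} gives
\[
\Theta(a+s)\le\Theta(a)+s/2\le2\cM(b)+s/2\le2\cM(b+s).
\]
So $\pair{a+s,b+s}$ is a certificate for $k$.

Otherwise, let $e=1/(k+1)$. As $e\ge b+s$, we have $\Pr[W>e]<1/2$. Put $p=\Fb(e/2)$ and $q=\Fb(e)$. For independent ranges, Lemma~\ref{lem:width} reads
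\[
\Pr[W>e]\ \ge\ p\cdot p+(1-p)\cdot2q\ \ge\ \min(p,2q).
\]
If $p<2q$, then $p>1/2$ by Eq.~\eqref{eq:square}, and so $\Pr[W>e]>1/2$, a contradiction. Hence $\Pr[W>e]\ge2q$, and $\pair{e,e}$ is a certificate for $k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{benporat} O.~Ben-Porat and M.~Tennenholtz. Shapley facility location games. In \emph{Proc. WINE}, 2017.

\bibitem{CPfaults} A.~Cohen and D.~Peleg. Hotelling games with multiple line faults. arXiv:1907.06602, 2019.

\bibitem{CP} A.~Cohen and D.~Peleg. Hotelling games with random tolerance intervals. In \emph{Proc. WINE}, 2019. Numbering follows arXiv:1909.11558.

\bibitem{eaton} B.~C. Eaton and R.~G. Lipsey. The principle of minimum differentiation reconsidered: some new developments in the theory of spatial competition. \emph{Review of Economic Studies}, 42:27--49, 1975.

\bibitem{EP} J.~D. Esary and F.~Proschan. Relationships among some concepts of bivariate dependence. \emph{Annals of Mathematical Statistics}, 43:651--655, 1972.

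\bibitem{feldman} M.~Feldman, A.~Fiat, and S.~Obraztsova. Variations on the Hotelling-Downs model. In \emph{Proc. AAAI}, 2016.

\bibitem{FS} G.~Fournier and M.~Scarsini. Location games on networks: existence and efficiency of equilibria. arXiv:1601.07414, 2016.

\bibitem{FVW} G.~Fournier, K.~Van der Straeten, and J.~W. Weibull. Spatial competition with unit-demand functions. arXiv:2001.11422, 2020.

\bibitem{hotelling} H.~Hotelling. Stability in competition. \emph{Economic Journal}, 39:41--57, 1929.

\bibitem{lariviere} M.~A. Lariviere. A note on probability distributions with increasing generalized failure rates. \emph{Operations Research}, 54:602--604, 2006.

\bibitem{SS} M.~Shaked and J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.

\bibitem{shen} W.~Shen and Z.~Wang. Hotelling-Downs model with limited attraction. In \emph{Proc. AAMAS}, 2017.

\bibitem{WM} G.~Wolf and R.~Meir. Costly voting in the Hotelling-Downs model. arXiv:2609.29869, 2026.

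\end{thebibliography}

\end{document}
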